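# The z-mode in every chamber: synchrony and sequential order in excitatory–inhibitory threshold-linear networks

Claude

*Autonomous unpublished manuscript*

Zang and Curto classify the attractors of excitatory–inhibitory threshold-linear networks (E-I TLNs) on directed $n$-cycles using the $z$-mode, which records the differences between excitatory nodes. Their analysis covers two of the $2^n$ linear chambers. We ask what the $z$-mode controls when a trajectory is free to visit all of them. We prove that linear stability of the $z$-mode always forces every trajectory to synchronize if and only if $n\ge6$. For $n=3,4,5$, a stable $z$-mode coexists with a stable unsynchronized limit cycle on an open set of parameters. The reason is a threshold on the total excitatory weight per node. On regular graphs with normal adjacency matrix, the implication holds when this weight is below $2$, and the constant $2$ is optimal. We also prove that on paths and cycles, a single peak of activity can only advance in graph order, for all parameters. On cycles with weak or moderate inhibition, it advances forever unless the network synchronizes.

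## 1 Introduction

E-I TLNs consist of excitatory nodes, connected according to a directed graph, and one global inhibitory node [2]. On paths and cycles, Zang and Curto [1] found numerically a range of behaviors. These include synchronized E-I oscillations and sequential chaotic oscillations (SCOs), in which activity follows the graph with irregular timing.

To organize the dynamics on cycles, they split the state into a $z$-mode and a mean mode. These decouple in the chambers where all excitatory nodes are on or all are off, and synchrony is explained by stability of the $z$-mode in both. However, nodes with unequal inputs generally cross threshold at different times. The trajectory then enters mixed chambers, where the modes interact and differences may grow. Does linear stability of the $z$-mode still force synchrony? And when the $z$-mode is unstable, does it still constrain the dynamics?

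The answer to the first question depends on the length of the cycle. It is yes for $n\ge6$ and no for $n=3,4,5$ (Theorem 1), as a consequence of a sharp threshold for regular normal graphs (Theorem 2). For $n\ge6$ this yields the global dynamics when the $z$-mode is stable and a fixed point exists, apart from the case of a neutral mean mode (Theorem 3). For the second question, we show that the signs of the differences force a single peak to move in graph order, however irregular the inhibition is (Theorem 4).

Ermentrout [3] studied rotating solutions and the stability of synchrony in a closely related network with slow inhibition. Periodic solutions of competitive TLNs were studied in [4]. For global convergence, Retnaraj et al. [5] recently showed that Lyapunov diagonal stability suffices in firing-rate networks. On a cycle with edge weight $a$ and self-excitation $c$, that hypothesis requires $a+c<1$ and excludes oscillations. Contraction toward the synchronous subspace, in the spirit of [6], gives synchrony when $|c+ae^{2\pi\mathrm i/n}|<1$. For $n\ge 6$ we replace this modulus by the real part, which is the exact linear threshold. A sharp spectral threshold is known for a related consensus model on undirected graphs [7], where the spectrum is real. In general TLNs, even a unique, locally stable fixed point can coexist with a limit cycle [8].

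Our tools have classical sources. The variance estimate uses an inequality of the kind developed for repeated nonlinearities in control theory [9, 10]. Counting sign changes follows Matano [11] and Mallet-Paret and Smith [12]. Treating a global inhibitor as a given signal is familiar from shadow systems [13]. The limit cycles are constructed using the $3/2$-power law for grazing orbits [14].

Section 2 fixes notation. Section 3 states four rules and derives the theorems from them, and Section 4 discusses what remains open. The Appendix proves the rules and constructs the limit cycles. No proof relies on simulation.

## 2 Preliminaries

**E-I TLN dynamics.** Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$, and let $a,c,\theta,\tau_I>0$. Set $M_{ii}=c$. For $i\ne j$, set $M_{ij}=a$ if $j\to i$ and $M_{ij}=0$ otherwise. The network is

$$
\dot x=-x+[y]_+,\qquad y=Mx+(\theta-x_I)\mathbf 1,\qquad \tau_I\dot x_I=-x_I+c\sum_jx_j. \tag{1}
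$$

We omit the rectification of the inhibitory input, which has no effect on the invariant nonnegative orthant. We write $r=[y]_+$ and $q=[-y]_+$, so that $y=r-q$. A bar denotes the average over excitatory nodes. The chamber in which every $y_j>0$ is denoted $R_{[n]}$.

**The z-mode and the mean mode.** Put $z_j=x_{j+1}-x_j$, with indices modulo $n$ on a cycle. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. A trajectory *synchronizes* if $z(t)\to0$, or equivalently $Px(t)\to0$.

Call $G$ *regular* if all in-degrees and out-degrees equal some $d$, and *normal* if its adjacency matrix commutes with its transpose. For regular $G$, the matrices $M$ and $P$ commute. We define

$$
g=c+ad,\qquad \alpha=\max\{v^TMv: v\perp\mathbf 1,\ |v|=1\},
$$

and call $g$ the *gain*. In $R_{[n]}$, the vector $Px$ evolves under the matrix $M-I$. If $G$ is also normal, the $z$-mode is therefore *stable* exactly when $\alpha<1$.

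The $n$-cycle ($n\ge3$) is regular and normal, with

$$
g=a+c,\qquad \alpha=c+a\cos(2\pi/n).
$$

Its full-support fixed point $x^*$ exists when $c>(a-1)/(n-1)$. The mean mode $(\bar x,x_I)$ is then stable if $g<1+1/\tau_I$ and unstable if $g>1+1/\tau_I$ [1].

**Peaks and leaders.** A *leader* is a node at which $x_j$ is maximal. On a cycle, the number of *peaks* is half the number of cyclic sign changes of $(z_1,\dots,z_n)$, with zeros deleted. On the path $1\to\cdots\to n$, we assume $x_1>0$ and put $z_0=x_1$. A state on the path has *one peak* if $(z_0,\dots,z_{n-1})$ changes sign at most once.

## 3 Results

### 3.1 Rules that hold across chambers

The following rules are proved in Sections 5.1–5.4. The first three never use the equation for $x_I$, so they hold for any continuous inhibitory signal.

**Rule 1** (variance). *Let $G$ be regular and $\beta=\max\{\alpha,g/2\}$. Then every trajectory satisfies, for $t\ge0$,*

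$$
|Py(t)|\le e^{(\beta-1)t}|Py(0)|,\qquad |Px(t)|\le 2e^{(\beta-1)t}|Px(0)|.
$$

**Rule 2** (order). *On a cycle, the number of peaks never increases. On a path or cycle, suppose $x(0)$ has one peak and at most two leaders. Then $x(t)$ has one peak for all $t\ge0$. Its set of leaders changes finitely often in any bounded time interval, and only in the order*

$$
\cdots\to\{p\}\to\{p,p+1\}\to\{p+1\}\to\cdots. \tag{2}
$$

**Rule 3** (no stalling). *On a cycle with $c<a+1$, if some node is a leader for all large $t$, then the trajectory synchronizes exponentially.*

**Rule 4** (synchronizing trajectories). *Let $G$ be a cycle with $c>(a-1)/(n-1)$, and put $\Delta=(g-1+1/\tau_I)^2-4nc/\tau_I$. Consider a trajectory that synchronizes.*

1. *If $g<1+1/\tau_I$, it converges to $x^*$.*
2. *If $g>1+1/\tau_I$ and $\Delta<0$, the plane $z=0$ contains exactly one periodic orbit $\Gamma$, and the trajectory converges to $x^*$ or to $\Gamma$.*
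3. *If $g>1+1/\tau_I$ and $\Delta\ge0$, it converges to $x^*$ or is unbounded.*

### 3.2 When a stable z-mode forces synchrony

**Theorem 1** (Synchrony on cycles). *Let $G$ be the $n$-cycle.*

*(i) If $n\ge6$, then for all parameters and all trajectories,*

$$
|Px(t)|\le 2e^{(c-1+a\cos(2\pi/n))t}|Px(0)|,\qquad t\ge 0.
$$

*In particular, if the $z$-mode is stable, every trajectory synchronizes.*

*(ii) If $n\in\{3,4,5\}$, there is a nonempty open set of parameters $(a,c,\tau_I)$ for which the $z$-mode is stable, but the network has an asymptotically stable periodic orbit in the positive orthant on which $z\neq0$.*

*Proof.* For $n\ge6$ we have $\cos(2\pi/n)\ge1/2$, so $\alpha\ge c+a/2>g/2$. Rule 1 then applies with $\beta=\alpha$. Part (ii) is the case $\ell=1$ of Lemma 5.1. ∎

The parameters in (ii) have a stable $z$-mode and an unstable mean mode, which is the region associated with synchronized oscillations in [1]. The local stability theorem of [1] is unaffected, but on short cycles that region contains other attractors too. For the $3$-cycle, they occur arbitrarily close to $(a,c,\tau_I)=(24,13,1/36)$.

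The mechanism is a resonance. Once per E-I oscillation, the two smallest inputs briefly become negative. Rectification then gives these nodes more activity than the linear system would. If $g>2$ and the timing is right, this extra activity amplifies the rotating pattern of differences enough to offset its decay.

**Theorem 2** (The critical gain is 2). *If $G$ is regular and normal, the $z$-mode is stable, and $g<2$, then every trajectory synchronizes. Conversely, for every $g_0>2$ there is an E-I TLN on a regular normal graph with $g<g_0$, a stable $z$-mode, and an asymptotically stable periodic orbit on which $z\ne0$.*

*Proof.* The first statement is Rule 1 with $\beta<1$. For the second, apply Lemma 5.1 to a cyclic union of four cliques of size $\ell$. The resulting gains are arbitrarily close to $2+11/(16\ell-11)$, which tends to $2$ as $\ell\to\infty$. ∎

On long cycles, we can now identify the long-term behavior.

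**Theorem 3** (Global dynamics). *Let $G$ be the $n$-cycle with $n\ge6$, and suppose*

$$
\frac{a-1}{n-1}<c<1-a\cos\frac{2\pi}{n}.
$$

*(i) If $a+c<1+1/\tau_I$, every trajectory converges to $x^*$.*

*(ii) If $a+c>1+1/\tau_I$ and $\Delta<0$, the network has exactly one periodic orbit. It is synchronized and attracts Lebesgue almost every initial condition.*

*(iii) If $a+c>1+1/\tau_I$ and $\Delta\ge0$, almost every trajectory is unbounded.*

*Proof.* Every trajectory synchronizes by Theorem 1, so Rule 4 applies. It remains to show that the basin of a linearly unstable $x^*$ has measure zero. A trajectory converging to $x^*$ eventually stays in $R_{[n]}$, and hence lies in the stable affine subspace of the linear system. This subspace is proper. The time-$t$ maps of (1) are bi-Lipschitz, so its preimages at integer times are null sets. ∎

### 3.3 Sequences on paths and cycles

**Theorem 4** (Sequential order). *Suppose $x(0)$ has one peak and at most two leaders.*

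*(i) On a path or cycle, for all parameters, the leader never skips a node and never moves backward.*

*(ii) On a cycle with $c<a+1$, either the trajectory synchronizes or the leader goes around the cycle infinitely many times.*

*(iii) The second alternative in (ii) always holds if, in addition, $x^*$ exists, $c>1-a\cos(2\pi/n)$, and $a+c<1+1/\tau_I$.*

*Proof.* Part (i) is Rule 2. If the sequence (2) terminates, some node leads forever, and Rule 3 gives (ii).

For (iii), suppose the trajectory synchronizes. By Rule 4 it converges to $x^*$, so it eventually stays in $R_{[n]}$. There $\hat z=\sum_jz_je^{2\pi\mathrm ij/n}$ satisfies

$$
\frac{d\hat z}{dt}=(c-1+ae^{2\pi\mathrm i/n})\hat z.
$$

The coefficient has positive real part, so $\hat z=0$.

By Rule 2, however, $z\ne0$ is nonnegative on a proper arc and nonpositive on its complement. Choose $\psi$ and $h$ so that $\cos(2\pi j/n-\psi)-h$ is positive on the arc and negative off it. Since $\sum_jz_j=0$,

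$$
\operatorname{Re}(e^{-\mathrm i\psi}\hat z)=\sum_jz_j\big(\cos(2\pi j/n-\psi)-h\big)>0,
$$

a contradiction. ∎

The hypothesis on $x(0)$ holds when one node is raised above a uniform positive background. On the $3$-cycle it holds for every unsynchronized state. For larger $n$ it cannot be dropped. On the $5$-cycle with $c+a\cos(4\pi/5)=1$, for small $\epsilon>0$,

$$
x_j=x_j^*+\epsilon\cos\big(a\sin(4\pi/5)\,t-4\pi j/5\big),\qquad x_I=x_I^*
$$

is a solution whose leaders are $1,4,2,5,3,\dots$. The bound $c<a+1$ is also sharp, because singleton fixed points exist for $c\ge a+1$ [1].

The table summarizes the conclusions for cycles with $n\ge6$ that hold for every $\tau_I$.

| Parameters | Behavior |
|---|---|
| $c<1-a\cos(2\pi/n)$ | Every trajectory synchronizes. |
| $1-a\cos(2\pi/n)\le c<a+1$ | Every trajectory synchronizes or keeps changing its leader. |
| $c\ge a+1$ | A node can lead forever without synchrony. |

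## 4 Discussion

The $z$-mode constrains the dynamics even where it does not decouple. On cycles with $n\ge6$, its linear growth rate bounds the growth of differences in every chamber. On paths and cycles, its sign pattern fixes the order in which a single peak moves. Inhibition can therefore make the dwell times of a single-peaked SCO irregular, but it cannot change the order of visits. Rules 1–3 also apply to combinatorial TLNs, which correspond to $x_I=c\sum_jx_j$.

Several questions remain. Our construction for $n=3,4,5$ is local in parameter space, and does not locate the full region where synchrony fails. We do not know whether almost every unsynchronized trajectory on a longer cycle eventually has one peak. Finally, Theorem 4 concerns order only, and asserts neither boundedness nor chaos.

## 5 Appendix

### 5.1 Proof of Rule 1

Write $\tilde r=Pr$ and $\tilde q=Pq$, so that $Py=\tilde r-\tilde q$. Since $Py=MPx$, we have $\frac d{dt}Py=-Py+M\tilde r$. Expanding gives

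$$
\frac12\frac d{dt}|Py|^2-(\beta-1)|Py|^2
=\tilde r^T(M-\beta I)\tilde r-\beta|\tilde q|^2+\tilde q^T(2\beta I-M)\tilde r.
$$

The first two terms on the right are nonpositive, because $\beta\ge\alpha$ and $\beta>0$. All row and column sums of $M$ equal $g$, and $q^Tr=0$. The last term therefore equals

$$
-q^TMr-(2\beta-g)\,n\,\bar q\,\bar r.
$$

This is nonpositive, since $q$, $r$ and $M$ have nonnegative entries and $2\beta\ge g$. The bound on $Py$ follows.

Rectification does not increase pairwise differences, so $|Pr|\le|Py|$. Also $|Py(0)|\le g|Px(0)|$. Integrating $\frac d{dt}Px=-Px+Pr$ gives

$$
|Px(t)|\le\Big(e^{-t}+\frac g\beta\big(e^{(\beta-1)t}-e^{-t}\big)\Big)|Px(0)|\le2e^{(\beta-1)t}|Px(0)|.\qquad∎
$$

### 5.2 Proof of Rule 2

We start with the cycle. There are measurable functions $s_j(t)\in[0,1]$ with $r_{j+1}-r_j=s_j(y_{j+1}-y_j)$. Hence

$$
\dot z_j=-z_j+s_j(t)(cz_j+az_{j-1}). \tag{3}
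$$

This system is linear and homogeneous, so a nonzero $z$ never reaches $0$. Put $u_j=z_j\exp\int_0^t(1-cs_j)$. Then $u_j$ has the sign of $z_j$, and

$$
\dot u_j=b_j(t)u_{j-1} \tag{4}
$$

with $b_j\ge0$ locally bounded.

The solution operator of (4) is a limit of products of operations $u_j\mapsto u_j+hu_{j-1}$ with $h\ge0$. Each operation amounts to inserting the new value between $u_{j-1}$ and $u_j$, and then deleting $u_j$. Neither step adds a sign change, and passing to a limit cannot add one either. Thus the number of peaks never increases.

For a state with one peak, any strict local minimum is a global minimum. The leader sets $\{p\}$ and $\{p,p+1\}$ correspond respectively to

$$
E_p:\ z_{p-1}>0>z_p,\qquad E_p':\ z_{p-1}>0=z_p>z_{p+1}.
$$

Suppose the state is in $E_p\cup E_p'$ at time $t_0$, and let $t_1$ be its exit time from this set. Until $t_1$, the function $u_p$ is nondecreasing, so $E_p'$ cannot be followed by $E_p$.

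If $t_1$ is finite, we claim that the state at $t_1$ is in $E_p'$. When $t_1=t_0$, this holds because $E_p$ is open. When $t_1>t_0$, we check the three conditions.

- *$z_{p-1}(t_1)>0$.* Otherwise (4) gives times tending to $t_1$ at which $z_{p-2}<0<z_{p-1}$. At those times node $p-1$ is a global minimum, so $\max x-\min x=z_{p-1}\to0$. This contradicts $z(t_1)\ne0$.

- *$z_p(t_1)=0$.* This now follows because $E_p$ is open.

- *$z_{p+1}(t_1)<0$.* Node $p+1$ is a leader at $t_1$, so the only alternative is $z_{p+1}(t_1)=0$. Since $u_{p+1}$ is nonincreasing on $[t_0,t_1]$, we would have $z_{p+1}\ge0$, and hence $z_p<0$, on $[t_0,t_1)$. If $z_{p+1}>0$ throughout that interval, then $\max x-\min x=-z_p\to0$, which is impossible. Otherwise $z_{p+1}\equiv0$ just before $t_1$. There $r_{p+2}=r_{p+1}$ while $y_{p+2}-y_{p+1}=az_p<0$, which forces $r_{p+1}=0$. Then $\dot z_p\le-z_p$, so $z_p(t_1)<0$, again a contradiction.

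Just after $t_1$ we still have $z_{p-1}>0>z_{p+1}$, and $u_p$ is nondecreasing. By the definition of $t_1$, the state enters $E_{p+1}$. This proves (2). If the changes accumulated at a finite time, every node would be a leader at that time, contradicting $z\ne0$.

On a path, $z_0=x_1$ stays positive and (3) holds for $1\le j<n$. Taking $u_0=1$ gives (4), so the one-peak property persists. The argument for (2) applies with the convention $z_n<0$. The patterns $z_{p-2}<0<z_{p-1}$ and $z_p<0<z_{p+1}$ are now excluded outright, and $E_n$ is never left. ∎

### 5.3 Proof of Rule 3

**Step 1: some node is eventually always least active.** Suppose node $p$ leads for all large $t$. Fix $k$ and put $d_j=x_j-x_{j+k}$. These differences satisfy a system of the form (3), and $d_p\ge0$ eventually.

If $d_{j-1}$ eventually has one weak sign, then (4) makes a positive multiple of $d_j$ eventually monotone. So $d_j$ also eventually has one weak sign. By induction, every pair of nodes is eventually ordered. After relabeling and shifting time, we may assume that $\xi_j:=x_j-x_n\ge0$ for all $j$ and all $t\ge0$.

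**Step 2: rescaling.** Let $\sigma_j(t)$ be the indicator of $y_j>0$. Convexity of $[\,\cdot\,]_+$ gives $r_i-r_j\ge\sigma_j(y_i-y_j)$, that is,

$$
\Big(\frac d{dt}+1\Big)(\xi_i-\xi_j)\ge\sigma_j\big(c(\xi_i-\xi_j)+a(\xi_{i-1}-\xi_{j-1})\big). \tag{5}
$$

Fix $0<\epsilon<\nu:=1-[c-a]_+$. We claim that $e^{\epsilon t}|\xi(t)|$ is bounded. If not, choose times $t_k\to\infty$ at which it equals its running maximum. The functions $\xi(t_k+t)/|\xi(t_k)|$ are bounded by $e^{-\epsilon t}$ on $[-t_k,0]$. They are locally uniformly Lipschitz, because $|\dot\xi|\le C|\xi|$.

Pass to a locally uniform limit of these functions, and to weak-* limits of $\sigma_j(t_k+\cdot)$. Keeping the same notation, we obtain functions on $(-\infty,0]$ that satisfy (5) almost everywhere, with

$$
0\le\sigma_j\le1,\qquad \xi\ge0,\qquad \xi_n\equiv0,\qquad|\xi(0)|=1,\qquad|\xi(t)|\le e^{-\epsilon t}. \tag{6}
$$

**Step 3: the limit vanishes.** We show that $\xi_{j-1}\equiv0$ implies $\xi_j\equiv0$. Put $D=\xi_{j+1}-\xi_j$. Taking $i=j\pm1$ in (5) gives

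$$
\dot D+D\ge\sigma_j(cD+a\xi_j),\qquad \dot\xi_j+\xi_j\le c\sigma_j\xi_j.
$$

Since $\xi_j\ge-D$, the function $E=[-D]_+$ satisfies $\dot E\le-\nu E$ almost everywhere. Thus $E(t)\le e^{-\nu(t-s)}E(s)$ for $s<t$. Letting $s\to-\infty$ and using (6) gives $E=0$, so $D\ge0$.

Let $\Phi(t)=\exp\int_0^t(1-c\sigma_j)$. Then $\Phi\xi_j$ is nonincreasing, and $(\Phi D)'\ge a\sigma_j\Phi\xi_j$. Suppose $K=\Phi(t_1)\xi_j(t_1)>0$ for some $t_1$. Then $\Phi\xi_j\ge K$ at all earlier times. Since $D\ge0$,

$$
aK\int_{-\infty}^{t_1}\sigma_j\,dt\le\Phi(t_1)D(t_1)<\infty.
$$

It follows that $\Phi(t)\le Ce^t$, and hence $\xi_j(t)\ge Ke^{-t}/C$ for $t\le t_1$. This contradicts (6), because $\epsilon<1$.

Going around the cycle from $\xi_n\equiv0$ now gives $\xi\equiv0$, contrary to $|\xi(0)|=1$. This proves the claim in Step 2. ∎

### 5.4 Proof of Rule 4

Put $Y=\bar y=g\bar x-x_I+\theta$. Along a synchronizing trajectory,

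$$
\dot{\bar x}=-\bar x+[Y]_++e(t),\qquad\tau_I\dot x_I=-x_I+nc\bar x,\qquad e(t)\to0. \tag{7}
$$

With $e=0$, this is the flow on the plane $z=0$, whose only fixed point is $x^*$. In $Y<0$, the eigenvalues are $-1$ and $-1/\tau_I$. In $Y>0$, the matrix has trace $g-1-1/\tau_I$, determinant $(nc-g+1)/\tau_I>0$, and discriminant $\Delta$.

**Boundedness in cases 1 and 2.** First set $\theta=e=0$. A solution that enters $Y\le0$ never leaves, because the eigenvalues there are real. Hence there are at most two switchings. In case 1 both matrices are stable. In case 2 the time spent in $Y>0$ is at most half a rotation period.

In both cases, there is therefore a time $t_1$ over which every solution $v=(\bar x,x_I)$ shrinks by a factor of at least $2$. Restoring the bounded terms $\theta$ and $e$, Gronwall's inequality gives $|v(t+t_1)|\le\frac12|v(t)|+C$.

**The planar flow.** We apply the Poincaré–Bendixson theorem with $e=0$.

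In case 1, the divergence is negative in both half-planes. There are no periodic orbits, and every orbit converges to the sink $x^*$.

In case 2, a periodic orbit exists, and each one crosses $Y=0$. The only tangency to this line lies on an orbit that spirals out of $x^*$ within $Y>0$. The return map to the half-line $\{Y=0,\ \dot Y>0\}$ is therefore analytic on the whole half-line. By the bound above it is not the identity, so periodic orbits are isolated. A continuous planar piecewise-linear system with two zones separated by a line has at most one limit cycle [15, 16]. Hence $\Gamma$ is unique. It attracts every planar orbit except $x^*$, and is asymptotically stable in the plane.

In case 3, an eigenvector gives an invariant ray from $x^*$ within $Y>0$. No periodic orbit can then surround $x^*$. Since $x^*$ is a source, it is the only bounded forward orbit.

**The full trajectory.** If it is bounded, its $\omega$-limit set is a compact invariant subset of the plane. The flow restricted to the $\omega$-limit set of a bounded orbit has no proper attractor [17, Section 5]. By the planar analysis, this set is $\{x^*\}$ or, in case 2, possibly $\Gamma$. ∎

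### 5.5 Stable unsynchronized limit cycles

Let $G_{k,\ell}$ consist of $k$ cliques of size $\ell$, indexed modulo $k$, with all edges from each clique to the next. It has $n=k\ell$ nodes. It is regular and normal, since it is a Cayley graph of $\mathbb Z_k\times\mathbb Z_\ell$. The graph $G_{k,1}$ is the $k$-cycle.

**Lemma 5.1.** *Take any row of the following table, with $\tau_I=1/(g-1)$.*

| $(k,\ell)$ | $a$ | $c$ | $g$ |
|---|---|---|---|
| $(3,1)$ | $24$ | $13$ | $37$ |
| $(4,\ell)$, $\ell\ge1$ | $\frac{16}{16\ell-11}$ | $\frac5{16\ell-11}$ | $2+\frac{11}{16\ell-11}$ |
| $(5,1)$ | $\frac{80}{3+17\sqrt5}$ | $\frac{23-3\sqrt5}{3+17\sqrt5}$ | $a+c\approx2.35$ |

*Every neighborhood of this base point contains a nonempty open set of parameters for which the E-I TLN on $G_{k,\ell}$ has a stable $z$-mode, an unstable mean mode, and an asymptotically stable periodic orbit in the positive orthant on which $z\ne0$.*

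*Proof.* We show that a return map is close to a small time step of a three-dimensional vector field, and then find a sink of that field.

**Step 1: the resonance.** Put $\varphi=\pi/k$. The eigenvalues of $M$ are

$$
m_s=c+(\ell-1)a+\ell ae^{2\mathrm is\varphi},\qquad 0\le s<k,
$$

together with $c-a$ if $\ell>1$. Here $m_0=g$, and we write $m=m_1$. Let $\lambda_0$ be the eigenvalue of the mean mode with positive imaginary part. The trace and determinant of that mode are as in Section 5.4.

Consider the parameter curve defined by $\operatorname{Re}m=1$ and $1/\tau_I=g-1$. On it, $\operatorname{Re}\lambda_0=0$ and

$$
g-1=\ell a(1-\cos2\varphi),\qquad \operatorname{Im}m=(g-1)\cot\varphi,\qquad
\Big(\frac{\operatorname{Im}\lambda_0}{\operatorname{Im}m}\Big)^2=\frac{kc/a-1+\cos2\varphi}{1+\cos2\varphi}. \tag{8}
$$

Each base point lies on this curve and satisfies $4kc=a(5-3\cos2\varphi)$. At the base point, therefore, $\lambda_0=\mathrm i\omega$ and $m=1+2\mathrm i\omega$ for some $\omega>0$. The eigenvalues other than $g,m,\bar m$ are nonzero and have real part below $1$. Since $g>2$, (8) also gives

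$$
\operatorname{Re}(me^{\mathrm i\varphi})=(2-g)\cos\varphi<0. \tag{9}
$$

Put $T=2\pi/\operatorname{Im}\lambda_0$. We claim that the map

$$
(a,c,\tau_I)\mapsto\big(T\operatorname{Re}\lambda_0,\ T(m-1)\big)\in\mathbb R\times\mathbb C
$$

is a local diffeomorphism at the base point. The two real parts have independent differentials there, since only the first involves $d\tau_I$. Along their common zero curve, $c/a=1/a-\text{const}$, so the ratio in (8) has nonzero derivative. This proves the claim.

Set $\gamma=2\sqrt2/(k\omega)$. Given $\mu\in\mathbb R$, $\lambda\in\mathbb C$ and small $\epsilon>0$, we can now choose parameters within $O(\epsilon)$ of the base point such that

$$
T\operatorname{Re}\lambda_0=\gamma\mu\epsilon^3,\qquad T(m-1)=4\pi\mathrm i+\gamma\lambda\epsilon. \tag{10}
$$

If $\mu>0>\operatorname{Re}\lambda$, the mean mode is unstable and the $z$-mode is stable.

**Step 2: coordinates.** Changing $\theta$ only rescales the state, so we normalize the full-support fixed point to $x_j^*=1$. Give each node $j$ in clique $p$ the angle $\varphi_j=(2p-1)\varphi$, and write

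$$
y_j=1-\operatorname{Re}A-\operatorname{Re}(Be^{-\mathrm i\varphi_j})+\eta_j.
$$

Here $A$ is the complex eigencoordinate of the mean mode for which $\bar y=1-\operatorname{Re}A$, and $\eta$ lies in the sum of the remaining eigenspaces. Let $\Pi$ be the orthogonal projection onto that sum, which is trivial for the $3$-cycle.

Since $M$ is invertible, $V=(A,B,\eta)$ is a coordinate system. Using $r=y+q$, equation (1) becomes

$$
\dot A=\lambda_0A-\frac\kappa n\sum_jq_j,\qquad
\dot B=(m-1)B-\frac{2m}n\sum_jq_je^{\mathrm i\varphi_j},\qquad
\dot\eta=(M-I)\eta+M\Pi q. \tag{11}
$$

The constant $\kappa$ depends smoothly on the parameters. It has real part $g$, because $q$ contributes $g\bar q$ to the derivative of $\bar y$.

**Step 3: the return map.** Start at time $-T/2$ on the section where $A$ is real and negative, with

$$
A=-(1+\epsilon^2\delta),\qquad B=\epsilon^2b,\qquad\eta=\epsilon^2\xi.
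$$

Let $v=(\delta,b,\xi)$ range over a fixed ball. In this step, each error term bounds both the supremum and the Lipschitz constant with respect to $v$. Let $L$ be the restriction of $e^{(M-I)\pi/\omega}$ to the range of $\Pi$, evaluated at the base point. Normality gives $\|L\|<1$.

Let $V^0$ solve (11) with $q$ deleted and the same initial data, and let $y^0$ be the corresponding inputs. On $[-T/2,3T/4]$,

$$
-y^0_j(t)=\cos(2\pi t/T)-1+O(\epsilon^2).
$$

For bounded $s$, (10) gives the finer expansion

$$
-y_j^0(\epsilon s)=\epsilon^2\big(h_j-\tfrac12\omega^2s^2+O(\epsilon)\big),\qquad
h_j=\delta+\operatorname{Re}(be^{-\mathrm i\varphi_j})-(L\xi)_j.
$$

As long as $|V-V^0|\le\epsilon^2$, we have $|q|\le C\epsilon^2$, and $q$ vanishes outside a window $|t|\le C\epsilon$. Variation of constants then gives $|V-V^0|\le C'\epsilon^3$. For small $\epsilon$, these bounds therefore hold on the whole interval.

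By Gronwall's inequality, $V$ and hence $q$ have Lipschitz constants of order $\epsilon^2$ in $v$. Integrating over the window shows that $V-V^0=O(\epsilon^3)$ in the Lipschitz sense as well. Consequently,

$$
q_j(\epsilon s)=\epsilon^2\big[h_j-\tfrac12\omega^2s^2+O(\epsilon)\big]_+.
$$

The error can change the sign inside the bracket only on a set of $s$ of measure $O(\sqrt\epsilon)$. It therefore changes the integral of the bracket by $O(\sqrt\epsilon)$, in both value and Lipschitz constant. With $Q(h)=\frac23[h]_+^{3/2}$, integration gives

$$
\frac1n\int q_j\,dt=\frac{\gamma\epsilon^3}{\ell}Q(h_j)+o(\epsilon^3).
$$

For $t$ in the window, $e^{\lambda_0(T/2-t)}=-1+O(\epsilon)$ and $e^{(m-1)(T/2-t)}=1+O(\epsilon)$. Thus

$$
\begin{aligned}
-A(T/2)&=1+\epsilon^2\delta+\gamma\epsilon^3\Big(\mu-\frac\kappa\ell\sum_jQ(h_j)\Big)+o(\epsilon^3),\\
B(T/2)&=\epsilon^2b+\gamma\epsilon^3\Big(\lambda b-\frac{2m}\ell\sum_jQ(h_j)e^{\mathrm i\varphi_j}\Big)+o(\epsilon^3).
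\end{aligned}
$$

The orbit returns to the section at time $T/2+O(\epsilon^3)$. The flow is linear there, and this correction changes $|A|$, $B$ and $\eta$ by $O(\epsilon^5)$. Writing $w=(\delta,b)$, the return map is

$$
(w,\xi)\mapsto\big(w+\gamma\epsilon F(w,\xi)+o(\epsilon),\ L^2\xi+O(\epsilon)\big), \tag{12}
$$

where

$$
F=\Big(\mu-\frac g\ell\sum_jQ(h_j),\quad\lambda b-\frac{2m}\ell\sum_jQ(h_j)e^{\mathrm i\varphi_j}\Big).
$$

The function $F$ is $C^1$. In $F$ and in the next step, $g$ and $m$ take their base values.

**Step 4: a sink of $F(\cdot,0)$.** When $\xi=0$, the value $h_j$ depends only on the clique of $j$. Fix $u\in(0,1)$, to be chosen below. For small $\rho>0$, set

$$
\nu=\frac{u\rho}{8\sin^2\varphi\cos\varphi},\qquad b_*=\frac4{3\rho}+\mathrm i\,\frac{1-\nu^2}{2\sin\varphi}.
$$

Choose $\delta_*$ so that $h=1$ on clique $1$. Then $h=\nu^2$ on clique $0$. On every other clique $\cos\varphi_j<\cos\varphi$, so $h<0$ there for small $\rho$. The point $w_*=(\delta_*,b_*)$ is a zero of $F(\cdot,0)$ if we take

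$$
\mu=\tfrac23g(1+\nu^3),\qquad
\lambda=\frac{4m(e^{\mathrm i\varphi}+\nu^3e^{-\mathrm i\varphi})}{3b_*}=\rho me^{\mathrm i\varphi}+O(\rho^2).
$$

By (9), $\mu>0>\operatorname{Re}\lambda$ for small $\rho$.

The derivatives $Q'(h)$ on cliques $0$ and $1$ are $\nu$ and $1$. In the coordinates $(\delta,b,\bar b)$, the Jacobian at $w_*$ is therefore a rank-two perturbation of $\operatorname{diag}(0,\lambda,\bar\lambda)$. By the matrix determinant lemma, its characteristic polynomial is

$$
\chi(s)=s(s-\lambda)(s-\bar\lambda)\det\big(I+H(s)\operatorname{diag}(\nu,1)\big),
$$

where

$$
H_{pp'}=\frac gs+\frac{me^{2\mathrm i(p'-p)\varphi}}{s-\lambda}+\frac{\bar me^{-2\mathrm i(p'-p)\varphi}}{s-\bar\lambda},\qquad p,p'\in\{0,1\}.
$$

Put $N=(s-\lambda)(s-\bar\lambda)$ and $D=2s-2\operatorname{Re}(m\bar\lambda)$. Using $\operatorname{Re}m=1$, we obtain

$$
\chi(s)=sN+(1+\nu)(gN+sD)+4\nu\big(gD\sin^2\varphi+|m|^2s\sin^22\varphi\big).
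$$

Now substitute

$$
\operatorname{Re}\lambda=\rho(2-g)\cos\varphi+O(\rho^2),\qquad \operatorname{Re}(m\bar\lambda)=\rho|m|^2\cos\varphi+O(\rho^2).
$$

This gives $\chi=s^3+\chi_2s^2+\chi_1s+\chi_0$, with

$$
\begin{aligned}
\chi_2&=g+2+O(\rho),\\
\chi_1&=\rho\Big(2g(g-2)\cos\varphi+\frac{ug}{\cos\varphi}-2(1-u)|m|^2\cos\varphi\Big)+O(\rho^2),\\
\chi_0&=\rho^2g|m|^2(1-u)+O(\rho^3).
\end{aligned}
$$

Choose $u<1$ so close to $1$ that the leading coefficient of $\chi_1$ is positive. Then fix $\rho$ so small that all three coefficients are positive and $\chi_2\chi_1>\chi_0$. By the Routh–Hurwitz criterion, $w_*$ is a hyperbolic sink.

**Step 5: the periodic orbit.** Choose a Euclidean norm for $w$ adapted to this sink. There are constants $K,d_1>0$ such that, for small $\epsilon$, the first component of (12) has Lipschitz constant at most $1-2K\epsilon$ in $w$ whenever $|w-w_*|,|\xi|\le d_1$.

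Consider the set

$$
U=\{|w-w_*|\le d_1,\ |\xi|\le d_2\},
$$

where $0<d_2\le d_1$. The image $(w',\xi')$ of a point of $U$ satisfies

$$
|w'-w_*|\le(1-2K\epsilon)d_1+C\epsilon d_2+o(\epsilon),\qquad|\xi'|\le\|L\|^2d_2+O(\epsilon).
$$

If $Cd_2<Kd_1$, then $U$ maps into its interior for small $\epsilon$.

Both cross Lipschitz constants in (12) are at most $C\epsilon$. Fix $\zeta>0$ with $C\zeta<K$. For small $\epsilon$, the map is then a contraction of $U$ in the norm $|w|+\zeta|\xi|$. Its fixed point gives an asymptotically stable periodic orbit.

We may take $d_1$ small enough that $b\ne0$ on $U$. The orbit then avoids the invariant plane $z=0$. It lies in the positive orthant, since periodicity gives $x_j(t)=\int_{-\infty}^te^{s-t}r_j(s)\,ds>0$, and likewise $x_I>0$.

Finally, these estimates persist for $(\mu,\lambda)$ in a small neighborhood of the chosen values. For each fixed small $\epsilon$, (10) turns that neighborhood into an open set of parameters $(a,c,\tau_I)$. These sets approach the base point as $\epsilon\to0$. ∎
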